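# Testability and identifying power of linear instrumental variable models with an independent confounder

Claude

*Autonomous unpublished manuscript*

Linear instrumental variable (IV) models are written either as structural mean models, or as regression models with an additive unmeasured confounder that is independent of the IV given covariates. The two formulations are usually treated as interchangeable. We show that the second is much more informative. Assuming finite second moments, we derive all the restrictions that it places on the observed data law. These are inequalities for convex functions of the residual, with the G-estimating equations as the affine case, and they can refute a just-identified model with a continuous exposure. They confine the causal parameters to a compact set whenever no nonzero linear combination of the regressors is independent of the IV given covariates. This requires no exposure model. It can hold when the IV leaves the mean exposure unchanged, has an additive direct effect, or is a single binary variable serving many exposures. When the IV law is known or estimated at faster than $n^{1/4}$ rate, we construct confidence sets that converge to this compact set. In a one-factor family where the IV rescales a confounder with heavier tails than the noise, at most two values of the effect remain. Within that family, for a randomised binary IV, sub-Gaussian noise and polynomial tails of index $\alpha>2$, the optimal local rate of testing under nonzero confounding is $n^{-2/(\alpha+4)}$.

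## 1 Introduction

Two formulations of the linear IV model are in common use for inferring the effect of an exposure $X$ on an outcome $Y$, given an instrument $Z$ and covariates $C$. The first posits an unmeasured confounder $U$ which enters the outcome mean additively and is independent of $Z$ given $C$ (Didelez and Sheehan, 2007). The second is the structural mean model (Robins, 1994). Vansteelandt and Didelez (2015) show that the two are observationally equivalent once independence is weakened to mean independence, and develop a single theory of robust and efficient estimation for both. In that theory, all information comes from the effect of the IV on the *mean* of the exposure. When this effect is absent, valid confidence sets cannot be bounded in probability (Gleser and Hwang, 1987; Dufour, 1997). Vansteelandt and Didelez close by asking for methods that cope with weak instruments and model misspecification at once.

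Randomisation, whether experimental or Mendelian, delivers full independence, so one may ask what the weakening discards. Three lines of work bear on this question.

The first concerns the nonparametric IV model. It implies inequalities when the exposure is discrete (Pearl, 1995; Kédagni and Mourifié, 2020), but none when it is continuous, unless conditions such as continuity or monotonicity are added (Gunsilius, 2021). For binary variables, Wang and Tchetgen Tchetgen (2018, Proposition 1) find nothing testable in the assumption that at least one of two no-interaction conditions holds. One of these is the additivity studied here.

The second assumes that the entire residual $Y-\psi X$ is independent of the IV. This can identify effects without the usual rank condition (Dunker et al., 2014; Poirier, 2017; Saengkyongam et al., 2022). It is a much stronger assumption, and typically fails when the outcome is binary or its variance depends on the exposure.

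The third exploits effects of the IV on the variance or shape of the exposure distribution (Klein and Vella, 2010; Lewbel, 2012; Tchetgen Tchetgen, Sun and Walter, 2021; Tian and Zhi, 2026). These methods restrict the exposure mechanism or its relation to the outcome error.

In this article we determine what the additive confounder model implies on its own. The model is introduced in Section 2. In Section 3 we give a complete set of restrictions on the observed data law, for arbitrary exposures, instruments and covariates. In Section 4 we show that the counterpart of the rank condition is a condition of dependence rather than correlation. In particular, a constant effect of a scalar exposure is confined to a compact set unless, given $C$, the IV is independent of $X$ and is also absent from the regression of $Y$ on $(X,Z)$. We further give a tail condition for point identification in a one-factor family. Section 5 treats inference. It gives confidence sets that need a correct IV model but no exposure or outcome model, and matching upper and lower bounds on the rate of testing under polynomial tails. Section 6 works through examples in closed form.

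Our characterisation uses a separation argument in the tradition of Strassen (1965). Related arguments for general latent variable models appear in Ekeland, Galichon and Henry (2010) and Schennach (2014); see also Chesher and Rosen (2017). D'Haultfœuille, Gaillac and Maurel (2021, 2025) use the convex order to test rational expectations and to bound regression coefficients under data combination. To our knowledge, the consequences for the linear IV model have not been derived before.

Proofs are given in Appendices A and B.

## 2 Two formulations of the linear IV model

Let $Y$ be scalar, let $X$, $Z$ and $C$ be random vectors, and write $V=(X,Z,C)$. Let $D=D(V)$ be a known $d$-dimensional vector of regressors. The choice $D=X$ gives constant exposure effects. One may add products with $C$ to allow for effect modification, powers of $X$ for a nonlinear dose-response, or functions of $Z$ for a direct effect of the IV. Throughout, $E(Y^2+|D|^2)<\infty$.

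The usual IV assumptions are that (a) $Z$ and $X$ are dependent given $C$, (b) $Y\perp\!\!\!\perp Z\mid X,U,C$, and (c) $U\perp\!\!\!\perp Z\mid C$. We define model $\mathcal L$ by

$$E(Y\mid V,U)=\omega(C,U)+\psi^TD,\qquad U\perp\!\!\!\perp Z\mid C. \tag{1}$$

The function $\omega$, the dimension and law of $U$, and the law of $X$ given $(Z,U,C)$ are unrestricted. When $D$ does not involve $Z$, (1) contains the exclusion restriction for the outcome mean. We return to the full assumption (b) in Section 3.2. The *identified set* $\Psi=\Psi(P)$ consists of all $\psi$ for which the observed data law $P$ is the margin of a law satisfying (1). The model is refuted when $\Psi$ is empty.

Write $R_\psi=Y-\psi^TD$ and $\mu_\psi=E(R_\psi\mid V)$. The structural mean model states that $E(Y-Y_0\mid V)=\psi^TD$, for a counterfactual reference outcome $Y_0$ that is independent of $Z$ given $C$. It implies

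$$E(R_\psi\mid Z,C)=E(R_\psi\mid C). \tag{2}$$

Let $\Psi_{\rm smm}$ be the set of solutions to (2). If nonempty, it is an affine subspace, so it is either a point or unbounded.

We say that an integrable function $R$ of the observed data is *representable* if, on some extension of the probability space, there is an integrable scalar $W$ with

$$E(R\mid V,W)=W,\qquad W\perp\!\!\!\perp Z\mid C. \tag{3}$$

Then $\psi\in\Psi$ if and only if $R_\psi$ is representable: take $W=\omega(C,U)$ in one direction and $U=W$ in the other. With $\Psi_{\rm ind}=\{\psi:R_\psi\perp\!\!\!\perp Z\mid C\}$, it follows that

$$\Psi_{\rm ind}\subset\Psi\subset\Psi_{\rm smm}.$$

The first set need not contain the true effect. For instance, if $Y$ is binary, $D=X\in[0,1]$ and $0<|\psi|<1$, then $R_\psi$ determines $X$. Its independence of the IV would therefore contradict (a).

Let $\pi(dz\mid c)$ be the law of $Z$ given $C=c$. By an *index function* we mean a bounded function $e(z,c)$ with $\int e(z,c)\,\pi(dz\mid c)=0$ for all $c$.

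## 3 Restrictions on the observed data law

### 3.1 Convex estimating inequalities

Let $\mathcal F$ be the class of measurable functions $\varphi(v,r)$ that are convex in $r$ and for which there is a measurable $f$ with

$$\varphi(x,z,c,r)\ge f(z,c,r),\qquad \int f(z,c,r)\,\pi(dz\mid c)=0 \tag{4}$$

for all arguments. We also require that $|\varphi|+|f|\le A(v)+Kr^2$ for some constant $K$ and some integrable $A(V)$.

**Proposition 1** *Observable content of model $\mathcal L$*

*There is a sequence $\varphi_1,\varphi_2,\ldots$ in $\mathcal F$, depending on $P$ only through $\pi$, such that the following are equivalent for every square-integrable function $R$ of the observed data:*

*(i) $R$ is representable;*

*(ii) $E\varphi(V,R)\ge0$ for all $\varphi\in\mathcal F$;*

*(iii) $E\varphi_j(V,R)\ge0$ for all $j$.*

*Each $\varphi_j$ is 1-Lipschitz in $r$ and satisfies $|\varphi_j(v,r)|\le1+|r|$. In particular, $\Psi$ is closed and*

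$$\Psi=\{\psi:E\varphi(V,Y-\psi^TD)\ge0\ \text{ for all }\varphi\in\mathcal F\}.$$

Proof: see Appendix A, where the $\varphi_j$ are given explicitly. $\square$

The G-estimating functions correspond to $\varphi=f=\pm e(Z,C)\{r-b(C)\}$. These are affine in $r$, so both signs are allowed and the inequalities become equations.

The simplest new members of $\mathcal F$ are quadratic. Let $e_-=\max(-e,0)$, and let $b(C)$ and $m(V)$ be square-integrable. The function $e\{r-b(C)\}^2+e_-\{r+\psi^TD-m(V)\}^2$ is convex in $r$ and dominates its first term. Every $\psi\in\Psi$ therefore satisfies

$$E\left[e(Z,C)\{R_\psi-b(C)\}^2\right]+E\left[e_-(Z,C)\{Y-m(V)\}^2\right]\ge0. \tag{5}$$

This is a quadratic inequality in $\psi$. The function $m(V)$ acts as a working model for $E(Y\mid V)$. Misspecifying it weakens the inequality but does not invalidate it.

The next result gives a more interpretable family of restrictions. The part of the residual that is explained by the exposure at one level of the IV cannot be more dispersed than the whole residual at another level.

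**Corollary 2** *Instrumental inequalities in convex order*

*If $\psi\in\Psi$ and $h$ is convex with at most quadratic growth, then*

$$E\{h(\mu_\psi)\mid Z=z',C=c\}\le E\{h(R_\psi)\mid Z=z,C=c\} \tag{6}$$

*for almost all $c$ and $\pi(\cdot\mid c)$-almost all $z,z'$.*

*Suppose that $C$ is empty, $Z$ takes finitely many values, and $(X,R_\psi)$ is jointly normal given $Z$. Then $\psi\in\Psi$ if and only if (2) holds and*

$$\max_z{\rm Var}(\mu_\psi\mid Z=z)\le\min_z{\rm Var}(R_\psi\mid Z=z). \tag{7}$$

Proof: see Appendix A. $\square$

Since Proposition 1 holds for general $R$, it also covers structural functions that are nonlinear in $\psi$. With $R=Y\exp(-\psi^TD)$, when this is square-integrable, it covers the multiplicative model $E(Y\mid V,U)=\omega(C,U)\exp(\psi^TD)$.

### 3.2 Role of the remaining IV assumptions

One might suspect that the gap between $\Psi$ and $\Psi_{\rm smm}$ closes when full independence of the counterfactuals is imposed in the structural mean model. One might also suspect that assumption (b) adds much to model $\mathcal L$. For a continuous exposure and a discrete IV, neither is the case.

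**Proposition 3** *The two formulations under the full IV assumptions*

*Let $D=X$ be scalar. Let $Z$ take finitely many values, each with positive probability given $C$, and let the law of $X$ given $(Z,C)$ have no atoms.*

*(i) If $\psi\in\Psi_{\rm smm}$, there are counterfactuals $(Y_x)_{x\in\mathbb R}$, jointly independent of $Z$ given $C$, with $Y_X=Y$ and $E(Y-Y_0\mid V)=\psi X$.*

*(ii) Let $\psi\in\Psi$, and let $N$ be an independent standard normal variable. For every $\eta>0$, the law of $(Y+\eta N,V)$ is the margin of a law that satisfies (1) with the same $\psi$, as well as assumption (b).*

Proof: see Appendix A. $\square$

In this setting, (2) is thus all that the structural mean model implies. Likewise, Proposition 1 describes the confounder model with (b) included, up to an arbitrarily small perturbation of the outcome. For discrete exposures, (b) may imply further inequalities of the kind found by Pearl (1995). All our necessary conditions remain valid in that case.

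## 4 Identification without a rank condition

### 4.1 Boundedness of the identified set

The structural mean model identifies $\psi$ when no nonzero combination $v^TD$ is *mean* independent of $Z$ given $C$. Consider the weaker condition

$$v^TD\perp\!\!\!\perp Z\mid C\quad\text{only for }v=0. \tag{8}$$

For scalar $D=X$, this is exactly assumption (a).

**Proposition 4** *Dependence bounds the causal effect*

*(i) Under (8), $\Psi$ is compact, whatever the law of $Y$ given $V$. If (8) fails, then $\Psi$ contains a line for some law of $Y$ given $V$.*

*(ii) Let $D=X$ be scalar. Then $\Psi$ is either compact or equal to $\mathbb R$. The latter occurs if and only if*

$$X\perp\!\!\!\perp Z\mid C\quad\text{and}\quad E(Y\mid X,Z,C)=E(Y\mid X,C). \tag{9}$$

*(iii) If $\tau v\in\Psi$ for a scalar $\tau$ and a vector $v$, then for every index function $e$ and every real $\lambda$,*

$$\left|\tau^2E\{e\exp(i\lambda v^TD)\}-i\lambda\tau E\{eY\exp(i\lambda v^TD)\}\right|\le\tfrac12\lambda^2E(|e|Y^2). \tag{10}$$

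Proof: see Appendix A. $\square$

The intuition is as follows. A very large effect can only be reconciled with the data if the confounder nearly cancels it, so that $\omega(C,U)$ is close to $-\psi^TD$ in relative terms. This is impossible when the former is independent of the IV and the latter is not. No bound on the outcome or on the strength of confounding is assumed.

To illustrate condition (8), let $Z$ be binary and $C$ empty.

*No effect on the mean exposure.* For scalar $D=X$, any difference between the two conditional laws of $X$ suffices.

*Direct effects.* For $D=(X,Z)^T$ with $X$ scalar, (8) holds unless these two laws are translates of each other. The exposure effect and the direct effect are then both bounded.

*Many exposures.* For $X\in\mathbb R^p$ and $D=(X^T,Z)^T$, it suffices that ${\rm Var}(X\mid Z=1)-{\rm Var}(X\mid Z=0)$ be positive definite. For $D=X$ with finite moments of order $p$, it suffices that the $p$ forms

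$$v\mapsto E\{(v^TX)^k\mid Z=1\}-E\{(v^TX)^k\mid Z=0\},\qquad k=1,\ldots,p,$$

have no common nonzero root. This holds unless their resultant, a nonzero polynomial in the moments, vanishes. In this sense, one binary IV generically bounds the effects of any finite number of exposures.

### 4.2 Point identification under a dominant confounder

The slack in (6) is due to the residual $Y-E(Y\mid V)$. It becomes negligible in the tails when a confounder dominates the other sources of variation. To make this precise, define for $0<u<1$

$$\|A\|_u=\inf_{a\ge0}\left\{a+u^{-1}E(|A|-a)_+\right\},$$

the mean of the largest fraction $u$ of the values of $|A|$. Let $X$ be scalar, let $C$ be empty, and let $Z$ take finitely many values, each with positive probability. Consider observed data laws that can be written as

$$X=s_ZU+\delta,\qquad Y=\psi^*X+\rho U+\epsilon,\qquad U\perp\!\!\!\perp Z, \tag{11}$$

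with constants $s_z>0$ and $\rho$, and square-integrable $U,\delta,\epsilon$. The terms $\delta$ and $\epsilon$ may depend on $U$, on $Z$ and on each other in any way. Note that (11) only describes the law at which we evaluate $\Psi$. The analyst assumes nothing beyond $\mathcal L$.

**Proposition 5** *Point identification*

*Let $D$ consist of $X$ and, optionally, functions of $Z$. Suppose that (11) holds with*

$$\liminf_{u\downarrow0}\frac{1+\|\delta\|_u+\|\epsilon\|_u}{\|U\|_u}=0. \tag{12}$$

*If $s_z$ takes two distinct values $s$ and $s'$, then the coefficient of $X$ in every element of $\Psi$ equals $\psi^*$ or $\psi^*+2\rho/(s+s')$. If $s_z$ takes at least three distinct values, then it equals $\psi^*$.*

Proof: see Appendix A. $\square$

A variable $A$ is sub-Gaussian if and only if $\|A\|_u=O\{\log^{1/2}(1/u)\}$ as $u\downarrow0$. Condition (12) therefore holds whenever $\delta$ and $\epsilon$ are sub-Gaussian and $U$ is not. Section 6 shows that the conclusion can fail for normal $U$. This recalls the role of non-normality in Reiersøl (1950), although no independence of the errors is needed here. The mechanism is identification at infinity (Chamberlain, 1986; Khan and Tamer, 2010), and we quantify its statistical cost in Section 5.2.

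## 5 Inference without a rank condition

We now observe $n$ independent copies of $(Y,V)$, and write $\mathbb P_n$ for the sample average.

### 5.1 Confidence sets

Let $\hat\pi$ estimate $\pi$, and let $\hat\varphi_j$ be the function $\varphi_j$ of Proposition 1 computed with $\hat\pi$. Define

$$I_n=\left\{\psi:\ \mathbb P_n\,\hat\varphi_j\!\left(V,\frac{R_\psi}{(1+|\psi|^2)^{1/2}}\right)\ge-n^{-1/4}\ \text{ for all }j\le n^{1/4}\right\}.$$

Let $\mathcal P$ be a class of laws over which $E(Y^2+|D|^2)$ is bounded and, uniformly,

$$\mathbb P_n\sup_B|\hat\pi(B\mid C)-\pi(B\mid C)|=o_p(n^{-1/4}). \tag{13}$$

Condition (13) is automatic when the IV law is known by design.

**Proposition 6** *Valid confidence sets that recover the identified set*

*(i) Uniformly over $P\in\mathcal P$ and $\psi\in\Psi(P)$, the probability that $I_n$ contains the ball of radius $n^{-1/3}$ around $\psi$ tends to 1.*

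*(ii) Let $P\in\mathcal P$ satisfy (8). If $\Psi$ is nonempty, the Hausdorff distance between $I_n$ and $\Psi$ tends to 0 in probability. If $\Psi$ is empty, so is $I_n$ with probability tending to 1.*

Proof: see Appendix B. $\square$

Part (i) needs no assumption on instrument strength, and no exposure or outcome model. It also shows that the inequalities can be combined with G-estimation at no asymptotic cost. Let $G_n$ be a confidence set obtained by inverting a G-estimating equation, for instance the locally efficient one. Under $\mathcal L$, the set $G_n\cap I_n$ has the same asymptotic coverage as $G_n$. When $G_n$ lies within $O_p(n^{-1/2})$ of the true parameter, the intersection equals $G_n$ with probability tending to 1. When the rank condition fails but (8) holds, the intersection is bounded in probability by part (ii). No confidence set that is valid throughout the structural mean model has this last property, because it must cover every point of a line with the nominal probability.

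### 5.2 Optimal rate under polynomial tails

Let $D=X$ be scalar, $C$ empty and $P(Z=0)=P(Z=1)=1/2$. Fix $\bar\sigma\ge1$. Let $\mathcal Q(\psi)$ be the class of all laws $Q$ with this design for which $\psi\in\Psi(Q)$ and

$$E_Q\left(\exp[\lambda\{Y-E_Q(Y\mid V)\}]\mid V\right)\le\exp(\bar\sigma^2\lambda^2/2)\quad\text{for all }\lambda.$$

This null hypothesis involves no model for the exposure or for the outcome regression.

We study power at laws $P\in\mathcal Q(\psi^*)$ of the form (11), with $s_0\ne s_1$, $\rho\neq0$, and sub-Gaussian $\delta$ and $\epsilon$. We assume that $U$ has mean zero and a continuously differentiable density $f_U$ with

$$f_U(u)\asymp(1+|u|)^{-\alpha-1},\qquad |f_U'(u)|\lesssim(1+|u|)^{-\alpha-2} \tag{14}$$

on $\mathbb R$, for some $\alpha>2$. Here $\lesssim$ denotes an inequality up to a constant factor, and $\asymp$ denotes such an inequality in both directions. Student's $t$ law with $\alpha$ degrees of freedom is an example.

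**Proposition 7** *Optimal local rate of testing*

*Let $P$ be as above, $r_n=n^{-2/(\alpha+4)}$, $a\in(0,1)$ and $t_n\to0$.*

*(i) For each $\psi$ there is a test of $\mathcal Q(\psi)$, depending only on $(\psi,\alpha,\bar\sigma,a)$, whose level is at most $a$ for all $n\ge n_0(\alpha,\bar\sigma)$. If $|t_n|/r_n\to\infty$, then the test of $\mathcal Q(\psi^*+t_n)$ has power tending to 1 at $P$.*

*(ii) Suppose that $\delta=0$ and that $\epsilon$ is standard normal and independent of $(U,Z)$. If $t_n/r_n\to0$, then every level-$a$ test of $\mathcal Q(\psi^*+t_n)$ has power at most $a+o(1)$ at $P$.*

Proof: see Appendix B. $\square$

The test in part (i) compares smoothed tail probabilities of $R_\psi$ between the two arms. Let $T=n^{1/(\alpha+4)}$. Fix a nondecreasing, twice continuously differentiable $h$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Put

$$S_n=\mathbb P_n\{(2Z-1)h(R_\psi/T)\},\qquad p_n=\mathbb P_n1(R_\psi>T/4).$$

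For a sufficiently large constant $K=K(\bar\sigma,a)$, the test rejects when

$$|S_n|>K\left\{p_n/T^2+(p_n/n)^{1/2}+1/n\right\}. \tag{15}$$

At the laws in part (ii), $E(X\mid Z)=E(Y\mid Z)=0$. The structural mean model then holds for every $\psi$, and no test valid under that model has nontrivial power. Model $\mathcal L$ nevertheless allows inference at a polynomial rate.

## 6 Illustration

Let $Z$ be a fair coin, and let $N_1$ and $N_2$ be standard normal, all mutually independent.

First take

$$X=Z+N_1,\qquad Y=X+(1+Z)N_1+N_2.$$

The IV is strong, the model is just identified, and two-stage least squares converges to 1. By Proposition 3, this law satisfies the structural mean model with counterfactuals that are fully independent of the IV. However, at $\psi=1$ we have ${\rm Var}(\mu_\psi\mid Z=1)=4$ and ${\rm Var}(R_\psi\mid Z=0)=2$, which violates (7). Hence $\Psi$ is empty. No additive confounder of any dimension that is independent of $Z$ can reconcile these data with a constant linear effect.

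Next take

$$X=(1+Z)N_1,\qquad Y=X+N_1+N_2.$$

The IV now affects the mean of neither variable, so that $\Psi_{\rm smm}=\mathbb R$. For $\psi=1+t$ we have $\mu_\psi=\{1-t(1+Z)\}N_1$, and (7) becomes $|3t^2-2t|\le1$. Thus

$$\Psi=[2/3,\,2],$$

which establishes a positive effect. The same interval is obtained for the exposure effect if arbitrary multiples of $Z$ are added to $X$ and $Y$, and a direct effect is included in $D$.

Finally, let $N_1$ in this second example have a $t$ law with four degrees of freedom. Proposition 5 leaves only the values 1 and 5/3. Both belong to $\Psi$, since the symmetry of $N_1$ makes $R_\psi$ independent of $Z$ at each. The optimal local rate of testing at the true value 1 is $n^{-1/4}$. If $Z$ instead takes the three values $0,1,2$, as a genotype does, then $\Psi=\{1\}$.

## 7 Discussion

We have shown that replacing independence by mean independence in the linear IV model can discard a great deal. The additive confounder model implies a family of convex inequalities, and these exhaust its content. They make the model refutable even when it is just identified. Under condition (8), they also bound effects about which the G-estimating equations say nothing. The results of Vansteelandt and Didelez (2015) for the mean independence model are unaffected, and their estimators can be combined with the inequalities as in Section 5.1.

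Our results have several limitations. The bounds rely on additivity on the chosen scale, and they can be wide when the IV has little effect on the exposure distribution. They therefore help with instruments that are weak for the mean, but not with instruments that are weak in every respect. Point identification rests on tail behaviour, and the test of Proposition 7 uses the tail index. The set $I_n$ is not double-robust, because it needs a consistent estimator of the IV law. It also depends on an arbitrary ordering of the $\varphi_j$, and we have not studied its performance in finite samples. In applications one would probably start from (5) or (10). Choosing the most informative inequalities from the data, in analogy with empirical efficiency maximisation, remains open.

## Appendix A: Observable content and identification

*Proof of Proposition 1:* If (3) holds, then $EW^2\le ER^2$. Jensen's inequality conditional on $(V,W)$, followed by (4) and $W\perp\!\!\!\perp Z\mid C$, gives

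$$E\varphi(V,R)\ge E\varphi(V,W)\ge Ef(Z,C,W)=0.$$

Thus (i) implies (ii). It remains to construct $\varphi_j\in\mathcal F$ for which (iii) implies (i).

*Construction.* Let $B$ and $B'$ range over the boxes with rational or infinite endpoints in the spaces of $v$ and $(z,c)$, respectively. Let $h$ range over the continuous, compactly supported trapezoidal functions with rational knots, each scaled so that $\sup_w|h(w)|(1+|w|)=1$. A finite signed measure on $\mathbb R$ that integrates every such $h$ to zero vanishes. Enumerate as $g_1,g_2,\ldots$ the following functions of $(v,r,w)$, starting with the first:

$$|r|-|w|,\qquad \pm1_B(v)h(w)(r-w),\qquad \pm\left\{1_{B'}(z,c)-\int1_{B'}(z',c)\,\pi(dz'\mid c)\right\}h(w).$$

Each $g_j$ is continuous in $w$, convex and 1-Lipschitz in $r$, and at most $1+|r|$. For a nonnegative sequence $\lambda$ with finitely many nonzero terms, put

$$\varphi_\lambda(v,r)=\sup_w\sum_j\lambda_jg_j(v,r,w).$$

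The supremum may be taken over rational $w$, so $\varphi_\lambda$ is measurable. Let $\varphi_1,\varphi_2,\ldots$ enumerate the $\varphi_\lambda$ whose weights are rational and sum to 1.

These functions are convex and 1-Lipschitz in $r$, and at most $1+|r|$. At $w=r$, the first two types of $g_j$ vanish. The third type is free of $x$, is bounded by 1 in absolute value, and integrates to zero under $\pi$. Hence (4) holds with $f=\sum_j\lambda_jg_j(v,r,r)\ge-1$. So $\varphi_j\in\mathcal F$, with the stated bounds.

*Finitely many constraints.* Assume (iii). By homogeneity, $E\varphi_\lambda(V,R)\ge0$ for all rational $\lambda\ge0$. This extends to real $\lambda\ge0$, because for rational $\lambda'\ge\lambda$,

$$\varphi_{\lambda'}\le\varphi_\lambda+(1+|r|)\sum_j(\lambda_j'-\lambda_j).$$

Fix $J$. Let $\mathcal K\subset\mathbb R^J$ be the set of vectors $\{Eg_j(V,R,W)\}_{j\le J}$, where $W$ ranges over the bounded random variables on extensions of the probability space. This set is convex, since one may randomise between two choices of $W$.

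Suppose that $\mathcal K$ has positive distance from $[0,\infty)^J$. Strict separation then gives $\lambda\ge0$ with $\sup_{s\in\mathcal K}\lambda^Ts<0$. Now let $W$ maximise $\sum_j\lambda_jg_j(V,R,w)$ over the first $m$ rationals $w$, and let $m\to\infty$. Monotone convergence gives $\sup_{s\in\mathcal K}\lambda^Ts\ge E\varphi_\lambda(V,R)\ge0$, a contradiction. Consequently there is $W_J$ with

$$Eg_j(V,R,W_J)\ge-1/J\qquad\text{for all }j\le J.$$

*Passage to the limit.* The first constraint gives $E|W_J|\le E|R|+1$. Write $O=(Y,V)$. The laws of $(O,W_J)$ are tight, so a subsequence converges weakly to the law of some $(O,W)$. Here $O$ has law $P$, and $E|W|<\infty$ by Fatou's lemma.

Along this subsequence, $E\{a(O)b(W_J)\}\to E\{a(O)b(W)\}$ for all integrable $a$ and all bounded continuous $b$. This follows by approximating $a$ in $L^1(P)$ by bounded continuous functions, because the law of $O$ does not depend on $J$. The second and third types of $g_j$ are sums of such products, and they occur with both signs. Hence, for all $B$, $B'$ and $h$,

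$$E\{1_B(V)h(W)(R-W)\}=0,\qquad E\{1_{B'}(Z,C)h(W)\}=E\left\{h(W)\int1_{B'}(z,C)\,\pi(dz\mid C)\right\}.$$

These test functions determine finite signed measures. The first identity therefore gives $E(R\mid V,W)=W$, and the second gives $W\perp\!\!\!\perp Z\mid C$.

Finally, $\Psi$ is closed because each map $\psi\mapsto E\varphi_j(V,R_\psi)$ is continuous. $\square$

*Proof of Corollary 2:* Under (3), $\mu_\psi=E(W\mid V)$. Two applications of Jensen's inequality give

$$E\{h(\mu_\psi)\mid Z,C\}\le E\{h(W)\mid Z,C\}\le E\{h(R_\psi)\mid Z,C\}.$$

The middle term does not depend on $Z$, which proves (6). Taking $h(r)=r^2$ and using (2) gives (7).

Conversely, in the normal case, choose $\tau^2$ between the two sides of (7). Given $Z=z$, the variable $R_\psi-\mu_\psi$ is centred normal and independent of $X$. On an extended space, write it as $\xi+\xi'$, where $\xi$ and $\xi'$ are centred normal, $\xi$, $\xi'$ and $X$ are independent, and ${\rm Var}(\xi)=\tau^2-{\rm Var}(\mu_\psi\mid Z=z)$. Then $W=\mu_\psi+\xi$ has the same normal law for every $z$, and $E(R_\psi\mid V,W)=W$. $\square$

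*Proof of Proposition 3:* Both parts use the device of Pearl (1995) of making the potential exposures distinct.

(i) Given $C$, draw $Z$ and pairs $(X^z,Y^z)$ independently, where $(X^z,Y^z)$ has the law of $(X,Y)$ given $Z=z$ and $C$. Setting $(X,Y)=(X^Z,Y^Z)$ reproduces $P$. The $X^z$ are almost surely distinct and nonzero. With $b(C)=E(R_\psi\mid C)$, put

$$Y_0=b(C)+\sum_z\{Y^z-\psi X^z-b(C)\}.$$

Put $Y_x=Y^z$ if $x=X^z$ for some $z$, and $Y_x=Y_0+\psi x$ otherwise. These counterfactuals are jointly independent of $Z$ given $C$, and $Y_X=Y$. By (2), the summands with $z\ne Z$ have mean zero given $V$. Thus $E(Y_0\mid V)=E(Y-\psi X\mid V)$.

(ii) Take $W$ from (3), with $N$ independent of $(Y,V,W)$. Put $Y'=Y+\eta N$ and $W'=W+\eta N$. Then (3) holds for $Y'-\psi X$ and $W'$. Since $W'$ has a Lebesgue density given $V$, the law of $X$ given $(W',Z,C)$ is absolutely continuous with respect to its law given $(Z,C)$. It therefore has no atoms.

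We now rebuild the law of $(Y',V,W')$. Given $(W',C)$, draw independently $Z$ from $\pi$ and each $X^z$ from the law of $X$ given $(W',Z=z,C)$. Set $X=X^Z$, and draw $Y'$ from its law given $(V,W')$. Then $U=(W',(X^z)_z)$ satisfies (1) with $\omega(C,U)=W'$. The $X^z$ are almost surely distinct, so $Z$ is a function of $(X,U)$, and (b) holds. $\square$

*Proof of Proposition 4:* We begin with (iii), which is trivial for $\tau=0$. Otherwise, let $W$ represent $R_{\tau v}$ and put $\bar Y=E(Y\mid V,W)$, so that $W=\bar Y-\tau v^TD$. Conditional independence gives

$$0=E\{e\exp(-i\lambda W/\tau)\}=E\{e\exp(i\lambda v^TD)\exp(-i\lambda\bar Y/\tau)\}.$$

Apply $|\exp(-ix)-1+ix|\le x^2/2$ with $x=\lambda\bar Y/\tau$. Since $E(\bar Y\mid V)=E(Y\mid V)$ and $E(\bar Y^2\mid V)\le E(Y^2\mid V)$, multiplication by $\tau^2$ yields (10).

(i) Suppose that $\tau_kv_k\in\Psi$ with $\tau_k\to\infty$ and $|v_k|=1$. Pass to a subsequence along which $v_k\to v$. Dividing (10) by $\tau_k^2$ and taking limits gives $E\{e\exp(i\lambda v^TD)\}=0$ for all $e$ and $\lambda$. By uniqueness of Fourier transforms, $E\{e1_A(v^TD)\}=0$ for all Borel sets $A$. Taking

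$$e=1_B(Z,C)-E\{1_B(Z,C)\mid C\} \tag{16}$$

for all Borel $B$ shows that $v^TD\perp\!\!\!\perp Z\mid C$, which contradicts (8). So $\Psi$ is bounded, and it is closed by Proposition 1.

Conversely, let $v^TD\perp\!\!\!\perp Z\mid C$ with $v\ne0$, and let $Y$ be independent of $V$. Then $W=E(Y)-\tau v^TD$ represents $R_{\tau v}$ for every $\tau$.

(ii) Suppose that $\Psi$ is unbounded. With $v=1$, (10) says that a polynomial in $\tau$ is bounded on an unbounded set, so both of its coefficients vanish. As above, the first gives $X\perp\!\!\!\perp Z\mid C$, and the second gives $E\{eY1_A(X)\}=0$ for all $e$ and $A$. Take $e$ as in (16), and write $m=E(Y\mid X,C)$ and $\pi_B=E\{1_B(Z,C)\mid C\}$. Then

$$E\{1_B(Z,C)1_A(X)Y\}=E\{\pi_B1_A(X)Y\}=E\{\pi_B1_A(X)m\}=E\{1_B(Z,C)1_A(X)m\}.$$

Hence $E(Y\mid V)=m$, and (9) holds. Conversely, under (9), $W=m-\psi X$ represents $R_\psi$ for every $\psi$. $\square$

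*Proof of Proposition 5:* The functional $\|\cdot\|_u$ is a norm, and by Jensen's inequality conditional expectations do not increase it. Write $\|\cdot\|_{u,z}$ for its version under the law given $Z=z$. From the definition, $\|A\|_{u,z}\le\|A\|_u/P(Z=z)$ and $\|U\|_{u,z}=\|U\|_u$.

Take $\psi\in\Psi$, with coefficient $\psi^*+t$ for $X$. Let $\theta_Z$ be the contribution of the other components of $D$, and put $b_z=\rho-ts_z$. Then

$$R_\psi=b_ZU+\epsilon-t\delta-\theta_Z.$$

With $\zeta=\epsilon-\rho\delta/s_Z$, we also have $Y=(\psi^*+\rho/s_Z)X+\zeta$. It follows that $R_\psi-\mu_\psi=\zeta-E(\zeta\mid V)$, whose norm is at most $2\|\zeta\|_{u,z}$.

Along a sequence $u\downarrow0$ that attains (12), both $\|R_\psi\|_{u,z}/\|U\|_u$ and $\|\mu_\psi\|_{u,z}/\|U\|_u$ therefore tend to $|b_z|$. Inequality (6) with $h(r)=(|r|-a)_+$ gives $\|\mu_\psi\|_{u,z'}\le\|R_\psi\|_{u,z}$ for all $z,z'$. So $b_z^2$ does not depend on $z$, that is,

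$$t(s_z-s_{z'})\{t(s_z+s_{z'})-2\rho\}=0\qquad\text{for all }z,z'.$$

This proves the first claim. Given three distinct values $s,s',s''$, a nonzero $t$ would require $t(s+s')=2\rho=t(s+s'')$, which is impossible. $\square$

## Appendix B: Confidence sets and rates

*Proof of Proposition 6:* Let $\mathcal S$ be the closed hemisphere of unit vectors $\theta=(\theta_0,\theta_1)\in\mathbb R\times\mathbb R^d$ with $\theta_0\ge0$. Put

$$R^\theta=\theta_0Y-\theta_1^TD,\qquad M=(Y^2+|D|^2)^{1/2},\qquad \theta(\psi)=(1,\psi)/(1+|\psi|^2)^{1/2}.$$

The map $\theta(\cdot)$ is 1-Lipschitz and is a homeomorphism onto $\{\theta\in\mathcal S:\theta_0>0\}$. Representability is preserved under scaling, so $\psi\in\Psi$ if and only if $R^{\theta(\psi)}$ is representable.

Each $\varphi_j(V,R^\theta)$ is $M$-Lipschitz in $\theta$ and is bounded by $1+M$ in absolute value. By the construction in Appendix A, $|\hat\varphi_j-\varphi_j|\le\sup_B|\hat\pi(B\mid C)-\pi(B\mid C)|$. By (13), estimating $\pi$ thus changes the sample averages by $o_p(n^{-1/4})$, uniformly in $j$, $\theta$ and $P$.

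(i) For $\psi\in\Psi$, Proposition 1, Chebyshev's inequality and a union bound give

$$P\left\{\min_{j\le n^{1/4}}\mathbb P_n\varphi_j(V,R^{\theta(\psi)})<-\tfrac12n^{-1/4}\right\}\le4E(1+M)^2\,n^{-1/4}.$$

Moving $\psi$ by at most $n^{-1/3}$ changes each average by at most $n^{-1/3}\mathbb P_nM$, which is uniformly $o_p(n^{-1/4})$. The claim follows.

(ii) If $\theta_0=0$, then $R^\theta$ is a function of $V$, so (3) forces $W=R^\theta$. By (8), no such $R^\theta$ is representable.

For $\eta>0$, let $\Psi^\eta$ be the open $\eta$-neighbourhood of $\Psi$, which is empty if $\Psi$ is empty. The set $\mathcal S_\eta=\mathcal S\setminus\theta(\Psi^\eta)$ is compact. By Proposition 1, each of its points has $E\varphi_j(V,R^\theta)<0$ for some $j$. By continuity and compactness, there is a finite $J$ with

$$\max_{\theta\in\mathcal S_\eta}\min_{j\le J}E\varphi_j(V,R^\theta)<0.$$

The Lipschitz bound makes the corresponding $J$ sample averages converge uniformly in $\theta$. Hence $I_n\subset\Psi^\eta$ with probability tending to 1. If $\Psi$ is nonempty, it has a finite $\eta$-net by Proposition 4. By part (i), $I_n$ contains this net with probability tending to 1. $\square$

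*Proof of Proposition 7(i):* We first bound the level. Let $Q\in\mathcal Q(\psi)$, let $W$ represent $R=R_\psi$, and write $\mu=E_Q(R\mid V)$ and $p=Q(R>T/4)$. Since $E_Q\{(2Z-1)h(W/T)\}=0$,

$$|E_QS_n|\le E_Q\left|E_Q\{h(R/T)-h(W/T)\mid V\}\right|.$$

By (3), $E_Q(R-W\mid V,W)=0$ and $E_Q\{(R-W)^2\mid V\}\le{\rm Var}_Q(Y\mid V)\le\bar\sigma^2$. A Taylor expansion around $W$ therefore bounds the inner expectation by $\|h''\|_\infty\bar\sigma^2/(2T^2)$. We use this bound on $\{\mu>T/2\}$. For large $n$, this event has probability at most $2p$, because $Q(R-\mu\le-T/4\mid V)\le1/2$.

By Jensen's inequality, $W-\mu=E_Q(R-\mu\mid V,W)$ obeys the same conditional sub-Gaussian bound as $R-\mu$. On $\{\mu\le T/2\}$, both $E_Q\{h(R/T)\mid V\}$ and $E_Q\{h(W/T)\mid V\}$ are thus at most $\exp\{-T^2/(8\bar\sigma^2)\}$, which is below $1/n$ for large $n$. Hence

$$|E_QS_n|\le\|h''\|_\infty\bar\sigma^2p/T^2+1/n. \tag{17}$$

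Both $S_n$ and $p_n$ have variance at most $p/n$. Let $L^2=2/a$. With probability at least $1-a$, both lie within $L(p/n)^{1/2}$ of their means. On that event $p\le2p_n+L^2/n$, and (17) shows that (15) fails if $K=K(\bar\sigma,a)$ is large enough.

We now turn to the power at $P$. Put

$$F(t)=E\left[(2Z-1)h\{(\rho U+\epsilon-tX)/T\}\right],$$

the mean of $S_n$ at $\psi^*+t$. Uniformly in $|t|\le|t_n|$, (14) and the sub-Gaussian tails of $\delta$ and $\epsilon$ give $P(R_{\psi^*+t}>T/4)=O(T^{-\alpha})$. Since $n=T^{\alpha+4}$, both $S_n-F(t_n)$ and the right-hand side of (15) are $O_p(T^{-\alpha-2})$. Since $P\in\mathcal Q(\psi^*)$, (17) gives $F(0)=O(T^{-\alpha-2})$.

We claim that, uniformly in $|t|\le|t_n|$,

$$F'(t)=-E\left[(2Z-1)\frac XT\,h'\!\left(\frac{\rho U+\epsilon-tX}T\right)\right]=-E\left[(2Z-1)\frac{s_ZU}T\,h'\!\left(\frac{\rho U}T\right)\right]+o(T^{-\alpha}).$$

The event $\{|\delta|+|\epsilon|>T^{1/2}\}$ has probability exponentially small in $T$, so it contributes $o(T^{-\alpha})$ by the Cauchy-Schwarz inequality. Off this event and for large $n$, both integrands vanish unless $|U|/T$ lies in a fixed compact subset of $(0,\infty)$. That has probability $O(T^{-\alpha})$, and there the integrands differ by $O(T^{-1/2}+|t_n|)$. This proves the claim.

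The last expectation equals $(s_1-s_0)E\{(\rho U/T)h'(\rho U/T)\}/(2\rho)$. By (14), its absolute value is at least a constant times $T^{-\alpha}$. It follows that $|F(t_n)-F(0)|\gtrsim|t_n|T^{-\alpha}$. This dominates $T^{-\alpha-2}$ when $|t_n|T^2=|t_n|/r_n\to\infty$. $\square$

*Proof of Proposition 7(ii):* For small $t\ne0$, we construct $Q\in\mathcal Q(\psi^*+t)$ with

$$\chi^2(Q,P)\lesssim|t|^{(\alpha+4)/2}. \tag{18}$$

If $t_n/r_n\to0$, then $n\chi^2(Q,P)\to0$. The total variation distance between the laws of the two samples then tends to zero, and the result follows.

*Two couplings.* We use the following theorem of Strassen (1965). If integrable scalars $A$ and $B$ have equal means and $E(A-x)_+\le E(B-x)_+$ for all $x$, then they can be coupled so that $E(B\mid A)=A$.

Let $\phi$ be the standard normal density. Let $N$ and $\xi_0$ have density $\phi$, and let $\xi_1$ have density $u^2\phi(u)$. Put $\kappa=e^{-4}/2$. For $x\ge0$, direct integration gives $E(\xi_1-x)_+=2\phi(x)-xP(N>x)$. Using $(x+2)^2\le2x^2+8$, we obtain

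$$E(\kappa\xi_1-x)_+\le2\kappa\phi(x/\kappa)\le e^{-4}\phi(\sqrt2x)\le\phi(x+2)\le P(N>x+1)\le E(N-x)_+.$$

By symmetry, the inequality between the outer terms also holds for $x<0$. The same inequality for $\xi_0$ follows from $\kappa<1$. For $j=0,1$, there is thus a coupling of $\xi_j$ and $N$ with $E(N\mid\xi_j)=\kappa\xi_j$.

*Perturbing the exposure law.* Put $\psi=\psi^*+t$, $A=\rho U$ and $c_z=1-ts_z/\rho$, where $t$ is so small that $c_z\in[1/2,2]$. Under $P$ we have $\mu_\psi=c_ZA$, which is a nonzero multiple of $X$ in each arm. Label the arms $-$ and $+$ so that $c_-<c_+$. Let $f_\pm$ be the density of $c_\pm A$, so that $f_\pm(x)\asymp(1+|x|)^{-\alpha-1}$. Define

$$\Delta(x)=E(c_+A-x)_+-E(c_-A-x)_+=\int_{c_-}^{c_+}G(x/c)\,dc,\qquad G(y)=E\{A1(A>y)\}.$$

Because $E(A)=0$, we also have $G(y)=-E\{A1(A\le y)\}$. So $G\ge0$, and (14) gives $|G^{(k)}(y)|\lesssim(1+|y|)^{1-\alpha-k}$ for $k=0,1,2$. Consequently,

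$$\Delta\ge0,\qquad\Delta''=f_+-f_-,\qquad|\Delta^{(k)}(x)|\lesssim|t|(1+|x|)^{1-\alpha-k}\quad(k=0,1,2). \tag{19}$$

Fix a smooth cutoff $J:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and 0 outside $[-2,2]$. For $H\ge1$, put

$$g(x)=J(x/H)\Delta(x),\qquad\tilde f=f_-+g'',\qquad\gamma=g/(\kappa^2f_-).$$

By (19), $0\le\gamma\lesssim|t|H^2$. Choose $H=c|t|^{-1/2}$, with the constant $c$ small enough that $\gamma\le1$.

The difference $\tilde f-f_+=[\{J(\cdot/H)-1\}\Delta]''$ vanishes on $[-H,H]$. By (19), it is bounded in absolute value by a constant times $|t|f_+$ elsewhere. Also $\int g''=0$. For small $t$, $\tilde f$ is therefore a density with finite variance, and

$$\int\frac{(\tilde f-f_+)^2}{f_+}\lesssim t^2H^{-\alpha}\lesssim|t|^{(\alpha+4)/2}.$$

Obtain $Q$ from $P$ by changing only the law of $X$ in arm $+$, so that $\mu_\psi$ has density $\tilde f$ there. Then (18) holds. The law of $Y$ given $V$ is unchanged, so $R_\psi-\mu_\psi$ is still standard normal given $V$, and the sub-Gaussian condition holds. It remains to show that $\psi\in\Psi(Q)$.

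*Constructing the confounder.* Given $V$, draw $(\xi,N)$ from the coupling with $j=1$ with probability $\gamma(\mu_\psi)$ in arm $-$, and with probability 0 in arm $+$. Otherwise draw it from the coupling with $j=0$. Put

$$R_\psi=\mu_\psi+N,\qquad W=\mu_\psi+\kappa\xi.$$

Given $V$, the variable $N$ is standard normal, so this reproduces $Q$. By construction, $E(R_\psi\mid V,W)=W$.

Let $\phi_\kappa$ be the centred normal density with variance $\kappa^2$. In arm $+$, $W$ has density $\phi_\kappa*\tilde f$. In arm $-$, the density of $\kappa\xi$ given $\mu_\psi=x$ is

$$\phi_\kappa(y)\left[1+\gamma(x)\{(y/\kappa)^2-1\}\right]=\phi_\kappa(y)+\kappa^2\gamma(x)\phi_\kappa''(y).$$

The density of $W$ in that arm is therefore

$$\phi_\kappa*f_-+\phi_\kappa''*g=\phi_\kappa*(f_-+g'')=\phi_\kappa*\tilde f.$$

Thus $W\perp\!\!\!\perp Z$, and $Q\in\mathcal Q(\psi^*+t)$. $\square$
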